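# Short Proofs of the Weighted Kmeans Bound for Nyström Kernel Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Replacing a kernel matrix by its Nyström approximation changes the model that kernel SVM or kernel ridge regression learns. Hsieh, Si and Dhillon (2014) bounded this change by a kmeans objective weighted by the coefficients of the exact model. Their argument imports a global error bound from optimization theory and splits the kernel error using auxiliary matrices. We give a short, self-contained proof based on two observations. First, the error bound for SVM only has to be checked at finitely many vertices, where it is immediate. Second, each column of the kernel error consists of values of a Lipschitz function that vanishes at the landmark points. The proof does not use Hoffman's inequality, and it improves the constant that the original argument gives in the kmeans bound. We also correct a scaling error in the printed form of that constant.

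## 1 Introduction

The Nyström method speeds up a kernel machine by representing the kernel through a few landmark points, and the quality of the resulting model depends on where these points lie. Hsieh, Si and Dhillon [7] proposed to choose them by weighted kmeans. Their main theoretical result bounds the distance between the exact model $\alpha^*$ and the Nyström model $\bar\alpha$ in the form

$$\|\bar\alpha-\alpha^*\|\le \text{const}\cdot\Big(\sum_i(\alpha_i^*)^2d_i^2\Big)^{1/2},$$

where $d_i$ is the distance from the $i$-th sample to the nearest landmark point. The result has three parts. Theorems 1 and 2 of [7] bound the model error by a weighted kernel error $\Delta$, for ridge regression and SVM respectively. Theorem 3 bounds $\Delta$ by the kmeans objective.

In this paper we prove all three parts, with two simplifications:

1. **A vertex argument for SVM.** The Nyström SVM objective is not strongly convex, and [7] handles this by citing the global error bound of Wang and Lin [14]. We prove the required bound in one paragraph. The distance to the solution set is convex and the $\ell_1$ norm of the projected gradient is piecewise affine, so it suffices to compare them at the vertices of the pieces.
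2. **A single Lipschitz estimate for the kernel error.** It replaces the two auxiliary matrices and two chains of inequalities in [7]. The same viewpoint reduces the dependence on the landmark kernel matrix $W$ from $\|W^\dagger\|$ to $\|W^\dagger\|^{1/2}$.

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 states the theorems and compares them with those of [7]. Complete proofs are in the Appendix, together with examples showing how the original statements must be read.

## 2 Related Work

The closest earlier work falls into three groups.

**Stability of Kernel Machines.** [3] bounded the effect of kernel approximation on the learned predictor, and our proof for ridge regression is the standard resolvent identity used there. The weighted error $\Delta$, the use of the projected gradient at $\alpha^*$, and the connection to weighted kmeans are due to [7].

**Error Bounds in Optimization.** [9] bounded the distance to the solution set by the projected gradient locally, and [14] did so globally. The related quadratic growth property is treated in [1, 10]. The shortest derivation of this type known to us is [1, Lemma 2.5]. It describes the solution set by linear constraints, applies Hoffman's inequality [6], and then estimates the linear and the strongly convex parts of the objective separately. Another route, which goes back to Robinson [12], splits a piecewise affine map into its pieces and applies Hoffman's inequality to them; see [4, 13] for recent versions. The error bound we need is therefore known, and the splitting into pieces is borrowed from this second route. Our simplification is that, for bounded pieces and a convex solution set, the textbook fact that a convex function on a polytope is maximized at a vertex finishes the proof.

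**Nyström Error and Landmark Geometry.** [15] bounded the Nyström error by the unweighted kmeans objective, comparing each sample with its nearest landmark point. Both [7] and this paper keep that idea. [11] analyzed landmark points chosen by kernel kmeans++, and [2] bounded the largest entry of the error by the largest $d_i$ for Lipschitz kernels. We use the standard view of the Nyström method as kernel interpolation [5]. Our quantity $\Lambda$ is the Lebesgue constant of this interpolation (see, e.g., [8]), restricted to the samples.

## 3 Background

**Kernel Machines.** Let $K(a,b)=\langle\phi(a),\phi(b)\rangle$ be a positive semidefinite kernel, let $\{(x_i,y_i)\}_{i=1}^n$ be the training data, and let $G_{ij}=K(x_i,x_j)$. The exact model $\alpha^*$ solves one of the following problems:

$$\text{Kernel SVM:}\quad \min_{\alpha\in\Omega}\ \tfrac12\alpha^TQ\alpha-e^T\alpha,\qquad \Omega=[0,B]^n, \tag{1}$$

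$$\text{Kernel Ridge Regression:}\quad \min_{\alpha\in\mathbb R^n}\ \alpha^TG\alpha+\lambda\alpha^T\alpha-2\alpha^Ty. \tag{2}$$

Here $B,\lambda>0$ and $e$ is the all-ones vector. In (1), $y_i=\pm1$ and $Q_{ij}=y_iy_jG_{ij}$. We write $\|\cdot\|$ for the Euclidean and spectral norms.

**Nyström Approximation.** For landmark points $u_1,\dots,u_m$, put $W_{st}=K(u_s,u_t)$ and $c_i=(K(x_i,u_s))_{s=1}^m$. The matrix $W$ may be singular; we exclude only the degenerate case $W=0$. The Nyström matrix is

$$\bar G_{ij}=c_i^TW^\dagger c_j, \tag{3}$$

which is positive semidefinite. The approximate model $\bar\alpha$ solves (1) or (2) with $\bar G$ in place of $G$, and $\bar Q_{ij}=y_iy_j\bar G_{ij}$. Define

$$E=G-\bar G,\qquad \Delta=\sum_{i=1}^n|\alpha_i^*|\,\|E_{\cdot,i}\|.$$

The triangle inequality over columns gives, for ridge regression and SVM respectively,

$$\|E\alpha^*\|\le\Delta,\qquad \|(Q-\bar Q)\alpha^*\|\le\Delta. \tag{4}$$

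**Convexity.** We use three textbook facts.

- A point $\alpha$ minimizes a differentiable convex function $f$ over $\Omega$ if and only if $\alpha=\operatorname{proj}_\Omega(\alpha-\nabla f(\alpha))$. Here $\operatorname{proj}_\Omega$ clips each coordinate to $[0,B]$, so it is 1-Lipschitz.
- The distance to a convex set is a convex function.
- A polytope, meaning a bounded set defined by finitely many weak linear inequalities, is the convex hull of its finitely many vertices.

## 4 Bounding the Model Error by Weighted Kmeans

We number the theorems as in [7]. The first two control the model error by $\Delta$.

**Theorem 1.** *For kernel ridge regression, $\|\bar\alpha-\alpha^*\|\le\Delta/\lambda$.*

**Theorem 2.** *For kernel SVM, let $\alpha^*$ be any exact solution, and let $\bar\alpha$ be the solution of the approximate problem nearest to it. Then*

$$\|\bar\alpha-\alpha^*\|\le\theta^2\|W\|(1+\rho)\,\Delta,$$

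*where $\rho$ is the largest eigenvalue of $\bar G$. The constant $\theta>0$ depends only on $\bar Q$, $B$ and $\|W\|$, and not on $G$, $\alpha^*$ or $\bar\alpha$.*

Appendices 5.1 and 5.2 contain the proofs. The nearest solution is also the one used in the proof in [7], and the bound fails for an arbitrary solution.

The statement in [7] asks for a positive $\theta$ independent of $\alpha^*$ and $\bar\alpha$, which Theorem 2 provides. Our $\theta$ comes from a maximum over finitely many vertices. It is not the Hoffman constant of [14] to which the original proof refers. That constant cannot serve in general, because it does not depend on $B$, while any valid $\theta$ must (Appendix 5.4).

To control $\Delta$, we assume as in [7] that $K\le\gamma_{\max}$ and that

$$(K(a,b)-K(a',b'))^2\le C_K\big(\|a-a'\|^2+\|b-b'\|^2\big)\quad\text{for all }a,b,a',b'. \tag{5}$$

The weighted kmeans objective is

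$$D^2=\sum_{i=1}^n(\alpha_i^*)^2d_i^2,\qquad d_i=\min_s\|x_i-u_s\|.$$

**Theorem 3.** *Under these assumptions, with $\Lambda=\max_j\|W^\dagger c_j\|_1$,*

$$\Delta\le n(1+\Lambda)\sqrt{C_K}\,D\qquad\text{and}\qquad \Lambda\le\sqrt{m\gamma_{\max}\|W^\dagger\|}.$$

Appendix 5.3 contains the proof. Together, the three theorems give the main result:

$$\|\bar\alpha-\alpha^*\|\le A\,n\Big(1+\sqrt{m\gamma_{\max}\|W^\dagger\|}\Big)\sqrt{C_K}\,D, \tag{6}$$

where $A=1/\lambda$ for ridge regression and $A=\theta^2\|W\|(1+\rho)$ for SVM.

**Comparison with the Original Constant.** Theorem 3 of [7] is printed with $\|W^\dagger\|\sqrt{k\gamma_{\max}}$ in place of $\Lambda$. The symbol $k$ is not defined in that statement. It arises from a sum over the landmark points, so we read $k=m$.

1. The estimates in the original proof yield the factor $\|W^\dagger\|\sqrt m\,\max_j\|c_j\|$. This is the printed factor if $\gamma_{\max}$ stands for $\max_j\|c_j\|^2$. It is at least $\Lambda$ by Cauchy–Schwarz, so Theorem 3 always implies the bound proved in [7].
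2. If $\gamma_{\max}$ bounds only the kernel values, as printed, Theorem 3 implies the printed inequality whenever $\|W^\dagger\|\ge1$. This holds if $K\le1$ and $W$ is invertible, since then $\|W^{-1}\|\ge1/W_{11}\ge1$. In particular it holds for Gaussian and Laplacian kernels with distinct landmark points.
3. Without a restriction of this kind, the literal inequality is false for every fixed $k$, because its two sides scale differently when $K$ is multiplied by a constant. Appendix 5.4 gives a counterexample. The bound in Theorem 3 scales correctly.

## 5 Appendix

### 5.1 Proof of Theorem 1

*Proof.* The optimality conditions $(G+\lambda I)\alpha^*=y=(\bar G+\lambda I)\bar\alpha$ give $\bar\alpha-\alpha^*=(\bar G+\lambda I)^{-1}E\alpha^*$. Since $\bar G\succeq0$, the inverse has norm at most $1/\lambda$. Now apply (4). □

### 5.2 Proof of Theorem 2

*Proof.* The solution set $S$ of the approximate problem is nonempty, compact and convex. For $\alpha\in\Omega$, put

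$$g(\alpha)=\bar Q\alpha-e,\qquad R(\alpha)=\|\alpha-\operatorname{proj}_\Omega(\alpha-g(\alpha))\|_1 .$$

Then $R$ vanishes exactly on $S$. The $i$-th summand of $R$ equals $B-\alpha_i$, $-g_i$, $g_i$ or $\alpha_i$, according as

$$g_i\le\alpha_i-B,\qquad \alpha_i-B\le g_i\le0,\qquad 0\le g_i\le\alpha_i,\qquad\text{or}\qquad \alpha_i\le g_i .$$

These are linear inequalities in $\alpha$. Choosing one case for each $i$ therefore covers $\Omega$ by finitely many polytopes, on each of which $R$ is affine.

These polytopes have finitely many vertices in total, and $R>0$ outside $S$. So there is a $\kappa>0$, depending only on $\bar Q$ and $B$, such that $\operatorname{dist}(v,S)\le\kappa R(v)$ at every vertex $v$. On each polytope, the function $\operatorname{dist}(\cdot,S)-\kappa R$ is convex and is nonpositive at the vertices, so it is nonpositive throughout. Hence

$$\operatorname{dist}(\alpha,S)\le\kappa R(\alpha)\quad\text{for all }\alpha\in\Omega. \tag{7}$$

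The exact solution satisfies $\alpha^*=\operatorname{proj}_\Omega(\alpha^*-Q\alpha^*+e)$. Since clipping is 1-Lipschitz in each coordinate, (7) and (4) give

$$\|\bar\alpha-\alpha^*\|\le\kappa R(\alpha^*)\le\kappa\|(Q-\bar Q)\alpha^*\|_1\le\kappa\sqrt n\,\Delta .$$

Take $\theta^2=\kappa\sqrt n/\big(\|W\|(1+\rho)\big)$, and note that $\rho=\|\bar Q\|$. □

### 5.3 Proof of Theorem 3

*Proof.* Fix $j$, and let $p$ be the orthogonal projection of $\phi(x_j)$ onto the span of the $\phi(u_s)$. The normal equations for this projection are $Ww=c_j$, so $p=\sum_sw_s\phi(u_s)$ with $w=W^\dagger c_j$. Consider

$$h(x)=\langle\phi(x),\phi(x_j)-p\rangle=K(x,x_j)-\sum_sw_sK(x,u_s).$$

By orthogonality, $h$ vanishes at every landmark point. By (5), it is Lipschitz with constant $(1+\|w\|_1)\sqrt{C_K}$. By (3), $h(x_i)=E_{ij}$. Therefore $|E_{ij}|\le(1+\Lambda)\sqrt{C_K}\,d_i$ for all $i,j$. The symmetry of $E$ and Cauchy–Schwarz now give

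$$\Delta\le\sqrt n\,(1+\Lambda)\sqrt{C_K}\sum_i|\alpha_i^*|d_i\le n(1+\Lambda)\sqrt{C_K}\,D .$$

Finally, $w$ lies in the range of $W$, and $w^TWw=\|p\|^2\le K(x_j,x_j)\le\gamma_{\max}$. Thus

$$\|w\|_1^2\le m\|w\|^2\le m\|W^\dagger\|\,w^TWw\le m\gamma_{\max}\|W^\dagger\|. \qquad\square$$

### 5.4 Examples on the Form of the Statements

These examples support the remarks in Section 4 and are not used in the proofs. Each has two samples and one landmark point in $\mathbb R^2$.

**The nearest solution is needed.** Take the linear kernel, $x_1=x_2=u_1=(1,0)$, $y=(1,1)$ and $B=1$. Then $\bar G=G$, so $\Delta=0$. However, both $(1,0)$ and $(0,1)$ solve (1).

**The constant $\theta$ must depend on $B$.** Take the linear kernel, $x_1=u_1=(1,0)$, $x_2=(0,1)$, any labels, and $B\ge1$. Then $Q=I$ and $\bar Q=\operatorname{diag}(1,0)$, so $\alpha^*=(1,1)$ and $\bar\alpha=(1,B)$. Since $\Delta=\|W\|=\rho=1$, the inequality of Theorem 2 forces $\theta^2\ge(B-1)/2$.

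**The printed kmeans constant needs a correction.** Let $q_1(s)$ be $s/10$ clipped to $[0,10]$, and let $q_2(s)$ be $s$ clipped to $[0,1]$. For $t>0$, define the positive semidefinite kernel

$$K(a,b)=t\big(q_1(a_1)q_1(b_1)+q_2(a_2)q_2(b_2)\big).$$

It is bounded by $\gamma_{\max}=101t$. It is $t$-Lipschitz in each of its four scalar arguments, so (5) holds with $C_K=4t^2$.

Take $u_1=(10,1)$, $x_1=(10,0)$ and $x_2=(100,0)$. Choose the regression targets $y=(G+\lambda I)(1,0)^T$, so that $\alpha^*=(1,0)$. Then $W=2t$, $D=1$, $G_{21}=10t$ and $\bar G_{21}=5t$, which gives $\Delta\ge5t$. The printed upper bound is

$$\big(n+n\|W^\dagger\|\sqrt{k\gamma_{\max}}\big)\sqrt{C_K}\,D=4t+2\sqrt{101kt},$$

and this is smaller than $5t$ once $t>404k$.
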